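\documentclass[10pt]{article}
\usepackage[a4paper, left=0.8in, right=0.8in, top=1in, bottom=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\title{Small-Gain Nash Revisited: An Elementary Proof\\
of Certified Contraction in Differentiable Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma's Small-Gain Nash (SGN) certificate derives a unique equilibrium, a
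contracting gradient flow, and contracting Euler and RK4 steps from one matrix
inequality. Its proof appeals to the existence theory of variational inequalities
and to log-norm results for Runge-Kutta methods. We replace each appeal by a
one-paragraph argument. The equilibrium is the minimizer of an explicit convex
function, and the change in squared distance under RK4 is at most an average of
four Euler changes. Two parts of the certificate are false in their printed
generality, and we give counterexamples. The Nash conclusion needs a metric
compatible with the constraints. For arbitrary block metrics, with margin $\alpha$
and Lipschitz constant $\beta$, the correct RK4 step scale is $\alpha/\beta^2$
rather than $1/\beta$. For Euclidean blocks with arbitrary player weights, an
additional argument proves the RK4 claim in its original form: steps
$h\le 1/(150\beta)$ contract by $e^{-\alpha h/2}$.
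\end{abstract}

\setlength{\parskip}{0.7em}
\setlength{\parindent}{0pt}

\section{Introduction}

When several players descend their own costs at once, the joint dynamics can
converge even though Euclidean distances between trajectories grow for a while.
Reweighting the players often reveals the convergence. Sharma~\cite{sharma} makes
this quantitative with the Small-Gain Nash condition, an $N\times N$ matrix
inequality in the players' curvatures, couplings, and weights.

The main result of~\cite{sharma} is a certificate with five parts: strong
monotonicity in the weighted metric (Lemma~3.2 there), existence and uniqueness of
an equilibrium (Corollary~3.3), exponential contraction of the flow, contraction of
projected Euler (Theorem~4.2), and contraction of RK4 (Theorem~4.3). The first,
third, and fourth parts are standard computations of a line or two. We include them
and claim no novelty for them. The difficulty lies in the other two parts, which
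\cite{sharma} obtains by citation.

We ask how little is needed to prove the whole certificate. Convexity and the
existence of a minimum of a continuous coercive function turn out to suffice. The
resulting proof is Appendix~\ref{app:core}, about one page long.

\paragraph{Contributions.}
\begin{itemize}
\item We construct the equilibrium by a single minimization
(Theorem~\ref{thm:cont}). The region may be unbounded and the pseudo-gradient
merely continuous. No fixed-point, minimax, or separation theorem is used, and the
region is never truncated.

\item We treat Euler and RK4 together, on the same range of steps
(Theorem~\ref{thm:disc}), without Jacobians, logarithmic norms, or stability
functions.

\item We show that Corollary~3.3 and Theorem~4.3 of~\cite{sharma} are false as
printed for general block metrics (Section~\ref{sec:examples}). In that generality
we prove corrected statements. The first uses a compatibility condition already
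mentioned in~\cite[Section~2.1]{sharma}. The second has a step range that is
optimal up to a constant factor.

\item For Euclidean blocks, the setting of the quadratic games in~\cite{sharma},
neither correction is needed. In particular, we prove the RK4 bound with absolute
constants (Theorem~\ref{thm:uniform}). This takes a separate argument,
Appendix~\ref{app:uniform}, and we know of no earlier proof.
\end{itemize}

The mirror and Markov-game extensions of~\cite{sharma} are not considered here.

\section{Preliminaries}

\subsection{Games, block metrics, and equilibria}

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set
$\X_i\subseteq\R^{d_i}$ and has a continuously differentiable cost $f_i$. Put
$\X=\prod_i\X_i\subseteq\R^d$. The pseudo-gradient $F$ has blocks
$F_i=\nabla_{x_i}f_i$.

Fix symmetric positive definite matrices $P_i$ and weights $w_i>0$, and let
$M=\diag(w_iP_i)$. We write
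\[
\ip{u_i}{v_i}_{P_i}=u_i^\top P_iv_i,\qquad |u_i|^2=\ip{u_i}{u_i}_{P_i},\qquad
\ip{u}{v}=u^\top Mv,\qquad \norm{u}^2=\ip{u}{u}.
\]
Thus inner products and norms without a subscript refer to $M$. The blocks are
\emph{Euclidean} if $P_i=I$ for all $i$; the weights remain arbitrary.

A point $x^*\in\cR\subseteq\X$ solves $\mathrm{VI}_M(F,\cR)$ if
$\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in\cR$. A point $x^*\in\X$ is a
\emph{first-order Nash equilibrium} if $F_i(x^*)^\top(x_i-x_i^*)\ge0$ for all $i$
and $x_i\in\X_i$. For costs convex in the player's own variable, these are exactly
the Nash equilibria.

We call the metric \emph{compatible} with $\X$ if, for all $i$, $y_i\in\X_i$, and
$v\in\R^{d_i}$,
\[
\ip{v}{x_i-y_i}_{P_i}\ge0\ \ \forall x_i\in\X_i
\quad\Longleftrightarrow\quad
v^\top(x_i-y_i)\ge0\ \ \forall x_i\in\X_i.
\]
This holds for player $i$ if $P_i$ is a multiple of $I$, if $\X_i=\R^{d_i}$, or if
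$P_i$ is diagonal and $\X_i$ is a box.

\subsection{Curvature and coupling bounds}

\begin{definition}[Block bounds~\cite{sharma}]
Let $\mu_i>0$ and $L_{ij}\ge0$, with $L_{ii}=0$. The block bounds hold on $\cR$
if, whenever $x,y\in\cR$, the differences $u=x-y$ and $k=F(x)-F(y)$ satisfy
\begin{equation}\label{eq:block}
\ip{u_i}{k_i}_{P_i}\ \ge\ \mu_i|u_i|^2-\sum_jL_{ij}|u_i||u_j|
\qquad(i=1,\dots,N).
\end{equation}
\end{definition}

\section{Small-Gain Nash: Equilibrium and Flow}

\subsection{The small-gain condition}

Let $C(w,\alpha)$ be the symmetric matrix with diagonal entries
$2w_i(\mu_i-\alpha)$ and off-diagonal entries $-(w_iL_{ij}+w_jL_{ji})$.

\begin{definition}[SGN~\cite{sharma}]
SGN holds on $\cR$ with margin $\alpha>0$ if \eqref{eq:block} holds on $\cR$ and
$C(w,\alpha)\succ0$.
\end{definition}

\begin{remark}[The two-player band]
Let $N=2$, $\alpha<\min_i\mu_i$, $m=(\mu_1-\alpha)(\mu_2-\alpha)$, and
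$r=w_2/w_1$. Then $C(w,\alpha)\succ0$ if and only if its determinant is positive,
that is, $L_{12}+rL_{21}<2\sqrt{mr}$. For $L_{21}>0$ this reads
$(L_{21}\sqrt r-\sqrt m)^2<m-L_{12}L_{21}$, which is the timescale band
of~\cite[Proposition~A.2]{sharma}.
\end{remark}

\subsection{Monotonicity, equilibrium, and contraction}

\begin{theorem}[Continuous-time certificate]\label{thm:cont}
Suppose SGN holds on $\cR\subseteq\X$ with margin $\alpha$.
\begin{enumerate}
\item[(i)] For all $x,y\in\cR$,
\begin{equation}\label{eq:mono}
\ip{x-y}{F(x)-F(y)}\ \ge\ \alpha\norm{x-y}^2.
\end{equation}
\item[(ii)] If $\cR$ is nonempty, closed, and convex, then $\mathrm{VI}_M(F,\cR)$
has exactly one solution $x^*$. If $\cR=\X$ and the metric is compatible, $x^*$ is
the unique first-order Nash equilibrium. In any metric, if $x^*$ is interior to
$\cR$, then $F(x^*)=0$.
\item[(iii)] Any two solutions of $\dot x=-F(x)$ satisfy
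$\norm{x(t)-y(t)}\le e^{-\alpha t}\norm{x(0)-y(0)}$ as long as they stay in $\cR$.
When $F(x^*)=0$, one may take $y(t)\equiv x^*$.
\end{enumerate}
\end{theorem}

The idea for (ii) is as follows. By \eqref{eq:mono}, a solution must satisfy
\[
\ip{F(y)}{x-y}+\alpha\norm{x-y}^2\le0\qquad\text{for every }y\in\cR.
\]
We minimize a weighted sum of the squared violations of these inequalities.
Comparing the minimizer with the barycenter of the violated points shows that there
are no violations. The full proof is in Appendix~\ref{app:core}.

\section{Discrete-Time Dynamics: Euler and Runge-Kutta}

In this section we also assume
\begin{equation}\label{eq:lip}
\norm{F(x)-F(y)}\le\beta\norm{x-y}\qquad(x,y\in\cR).
\end{equation}
Let $\Pi$ be the nearest-point map onto $\X$ in the norm $\norm{\cdot}$. Projected
Euler is $T_h(x)=\Pi(x-hF(x))$. With
$b=(\frac16,\frac13,\frac13,\frac16)$ and $\theta=(0,\frac12,\frac12,1)$, the RK4
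stages and update are
\[
x^{(1)}=x,\qquad x^{(s)}=x-\theta_shF(x^{(s-1)})\quad(s=2,3,4),\qquad
\Phi_h(x)=x-h\sum_{s=1}^4b_sF(x^{(s)}).
\]
Call $x$ \emph{admissible} if its four stages lie in $\cR$. Every point is
admissible when $\cR=\R^d$. Some such condition is implicit in any RK4 statement
on a region, because the hypotheses say nothing about $F$ outside $\cR$.

\subsection{One inequality for both schemes}

For two starting points $x,y$ put
\[
u=x-y,\qquad u^{(s)}=x^{(s)}-y^{(s)},\qquad k^{(s)}=F(x^{(s)})-F(y^{(s)}).
\]
An unprojected Euler step from the pair $x^{(s)},y^{(s)}$ changes its squared
distance by $h^2\norm{k^{(s)}}^2-2h\ip{u^{(s)}}{k^{(s)}}$. The case $z=0$ of the
next lemma says that RK4 does at least as well as the average of these changes.

\begin{lemma}[RK4 versus Euler]\label{lem:rk}
For admissible $x,y$ and every $z\in\R^d$,
\[
\norm{\Phi_h(x)-\Phi_h(y)}^2\ \le\ \norm{u}^2+\sum_{s=1}^4b_s
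\Big(h^2\norm{k^{(s)}-z}^2-2h\ip{u^{(s)}}{k^{(s)}}\Big).
\]
\end{lemma}

\begin{theorem}[Euler and RK4 contraction in any metric]\label{thm:disc}
Let $M$ be any symmetric positive definite matrix for which \eqref{eq:mono} and
\eqref{eq:lip} hold on $\cR$. Let $0<h<2\alpha/\beta^2$ and
$\kappa=2\alpha h-\beta^2h^2>0$. Then
\begin{align*}
\norm{T_h(x)-T_h(y)}&\le\sqrt{1-\kappa}\,\norm{x-y}&&\text{for }x,y\in\cR,\\
\norm{\Phi_h(x)-\Phi_h(y)}&\le\sqrt{1-\kappa/6}\,\norm{x-y}
&&\text{for admissible }x,y.
\end{align*}
The second bound also holds for $\Pi\circ\Phi_h$, and its factor is at most
$e^{-\alpha h/12}$ when $h\le\alpha/\beta^2$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:core}.

\begin{remark}[Comparison with the printed RK4 theorem]
Theorem~4.3 of~\cite{sharma} assumes $\ip{v}{DF(x)v}\ge\alpha\norm{v}^2$ on a
convex region, which gives \eqref{eq:mono} by the mean value theorem. It asserts
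the factor $e^{-c_4\alpha h}$ for $h\le C_4/\beta$. Theorem~\ref{thm:disc} proves
this with $c_4=1/12$ and $C_4=\alpha/\beta$. The printed claim that $C_4$ depends
only on the method is refuted by Proposition~\ref{prop:counter}.
\end{remark}

\subsection{RK4 with absolute constants}

\begin{theorem}[RK4 contraction for Euclidean blocks]\label{thm:uniform}
Let the blocks be Euclidean, and let $\cR$ be convex with nonempty interior.
Suppose SGN holds on $\cR$ with margin $\alpha$, and assume \eqref{eq:lip}. Then
for $0<h\le1/(150\beta)$ and admissible $x,y$,
\[
\norm{\Phi_h(x)-\Phi_h(y)}\le e^{-\alpha h/2}\norm{x-y}.
\]
The same bound holds for $\Pi\circ\Phi_h$.
\end{theorem}

The proof (Appendix~\ref{app:uniform}) uses Lemma~\ref{lem:rk} with $z_i=g_iu_i$,
where the scalar $g_i$ measures the imbalance between player $i$'s influence on
the others and their influence on player $i$.

\begin{remark}[Convergence of the iterates]
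If $\cR=\X$, the inequality defining $x^*$ says that $T_h(x^*)=x^*$, so the Euler
iterates converge to $x^*$ at the stated rate. If $F(x^*)=0$, both schemes fix
$x^*$. Suppose in addition that $\cR$ contains the closed ball of radius $7r$
about $x^*$. Our step ranges have $h\beta\le2$, so a point within $r$ of $x^*$ has
stages within $r,2r,3r,7r$ of $x^*$ and is admissible. The ball of radius $r$ is
therefore invariant, and the RK4 iterates converge in it at the stated rate. We do
not claim that $\Pi\circ\Phi_h$ fixes an equilibrium with $F(x^*)\ne0$.
\end{remark}

\section{Examples: Limits of the Certificate}\label{sec:examples}

\subsection{Incompatible metrics}

Corollary~3.3 of~\cite{sharma} states the Nash conclusion without compatibility.
Take $x_1=(\xi_1,\xi_2)$, $\X_1=\{\xi_1=\xi_2\}$, $\X_2=\R$, and
\[
f_1=\tfrac12(\xi_1^2+\xi_2^2)-2\xi_1x_2,\qquad
f_2=\tfrac12x_2^2-(\xi_2+\gamma)x_2.
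\]
For $P_1=\diag(\frac1{16},1)$ and $P_2=1$, the block bounds hold everywhere with
$\mu_1=\mu_2=1$, $L_{12}=\frac12$, and $L_{21}=1$. Hence SGN holds with $w=(1,1)$
and any $\alpha\in(0,\frac14)$. With $x_1=(t,t)$, the Nash conditions are $t=x_2$
and $x_2=t+\gamma$. There is a line of equilibria if $\gamma=0$, and there is none
otherwise.

\subsection{RK4 in a non-Euclidean block}

\begin{proposition}[The scale $\alpha/\beta^2$ is optimal]\label{prop:counter}
Whenever $0<24\alpha\le h\le1$, there is a smooth one-player game on $\R^2$ that
satisfies SGN with margin $\alpha$ and \eqref{eq:lip} with $\beta=12$, and for
which $\norm{\Phi_h(x)-\Phi_h(y)}>\norm{x-y}$ for some $x,y$.
\end{proposition}

Since $h$ may be arbitrarily small, no absolute constant $C_4$ works for all block
metrics.

\begin{proof}
Let $M=P_1=\diag(1,4)$ and
$H=\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$. Then
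$\ip{v}{Hv}=5(v_1+2v_2)^2\ge0$. The operator norm of $H$ in this metric is at most
the Frobenius norm of $M^{1/2}HM^{-1/2}$, which is $\sqrt{118}<11$. With
$\varepsilon=\alpha/40$, $q(x)=1+x^\top Hx$, and $c\in\R^2$, set
\[
f_1(x)=\frac{q(x)^{1-\varepsilon}}{2(1-\varepsilon)}+\alpha x^\top x+c^\top x.
\]
Then
\[
F(x)=2\alpha x+c+q^{-\varepsilon}Hx,\qquad
DF(x)=2\alpha I+q^{-\varepsilon}H-2\varepsilon q^{-1-\varepsilon}Hxx^\top H.
\]
Since $x^\top H^2x\le9q$, the last term has Euclidean operator norm at most
$18\varepsilon$, and hence $M$-operator norm at most $36\varepsilon=0.9\alpha$. So
\eqref{eq:block} holds with $\mu_1=1.1\alpha>\alpha$, and \eqref{eq:lip} holds
with $\beta=12$.

Put $\zeta=2\alpha h\le h^2/12$ and let $\norm{c}\to\infty$. Up to $o(\norm{c})$,
the last three stages from $x=0$ are
\[
-\tfrac h2c,\qquad-\tfrac h2\big(1-\tfrac\zeta2\big)c,\qquad
-h\big(1-\tfrac\zeta2+\tfrac{\zeta^2}4\big)c.
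\]
They tend to infinity, where $DF\to2\alpha I$, while $DF(0)=2\alpha I+H$. The
chain rule gives
\[
D\Phi_h(0)\ \longrightarrow\ A:=
\Big(1-\zeta+\tfrac{\zeta^2}2-\tfrac{\zeta^3}6+\tfrac{\zeta^4}{24}\Big)I
-\tfrac h6\Big(1-\zeta+\tfrac{\zeta^2}2-\tfrac{\zeta^3}4\Big)H.
\]
Both parentheses are at least $1-\zeta$. The vector $v=(2,-1)$ has $\ip{v}{Hv}=0$
and $\norm{Hv}=3\norm{v}$, so
\[
\frac{\norm{Av}^2}{\norm{v}^2}\ge(1-\zeta)^2\Big(1+\frac{h^2}4\Big)
\ge\Big(1-\frac{h^2}6\Big)\Big(1+\frac{h^2}4\Big)>1.
\]
Take $c$ large, $y=0$, and $x$ a small multiple of $v$.
\end{proof}

\begin{remark}[Numerical constants]
The pair $C_4=2.5$, $c_4=\frac12$ suggested in~\cite{sharma} fails even for
$F(x)=x$. At $h=2.5$, RK4 multiplies by $83/128>e^{-1.25}$.
\end{remark}

\section{Future Work}

We have not optimized the constant $1/150$, and its best value would matter in
practice. Also, Proposition~\ref{prop:counter} concerns the distance between two
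points after one step. It does not decide whether, in an arbitrary block metric,
RK4 iterates still converge at steps of order $1/\beta$.

\section{Related Work}

The SGN condition and the certificate are due to Sharma~\cite{sharma}. Weighted
monotonicity of games goes back to Rosen~\cite{rosen}. Gain-matrix arguments of the
kind behind Theorem~\ref{thm:cont}(i) appear in~\cite{djb} for networks and
in~\cite{gdb} for Nash dynamics. The flow and Euler estimates are classical.

For existence, \cite{sharma} cites~\cite[Theorem~2.3.3]{fp}. The usual proof
combines Brouwer's theorem or degree theory with a coercivity argument. Banach's
theorem gives a short proof for Lipschitz $F$, but the existence claim makes no
Lipschitz assumption. Closest to our proof is the argument of
Minty~\cite{minty1,minty2}, which solves finitely many inequalities by convex
duality and then uses compactness. The barycenter comparison and the final passage
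along a segment come from that tradition. The quadratics we use occur in the gap
function of Nesterov and Scrimali~\cite{ns}, and Brown and von Neumann~\cite{bvn}
used sums of squared positive parts for matrix games. Combining these ideas lets
one minimization replace the duality, finite-intersection, and truncation steps.

The identity that begins the proof of Lemma~\ref{lem:rk} is the RK4 case of the
algebraic stability identity~\cite{bb}. Nonexpansiveness of RK4 on the range in
Theorem~\ref{thm:disc} also follows from the criterion of Dahlquist and
Jeltsch~\cite{dj} by checking that a $4\times4$ matrix is semidefinite; see
\cite[Theorem~2.1]{ssz} for an account. Our proof replaces that check by convexity
and keeps the free vector $z$, which Theorem~\ref{thm:uniform} needs.

Sun and Shu~\cite[Proposition~3.1]{ss} exhibit a monotone linear field for which
RK4 expands at all sufficiently small steps. Adding a small multiple of the
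identity to it already contradicts the printed RK4 theorem.
Proposition~\ref{prop:counter} shows that the failure occurs under SGN itself and
locates the correct step scale. Separating the stages by a large drift is also a
feature of the counterexample of Sanz-Serna and Zygalakis~\cite{ssz} for the
explicit midpoint rule.

\section{Conclusion}

Once strong monotonicity is known, one convex minimization gives the equilibrium
and one convexity inequality reduces RK4 to Euler. General block metrics require
compatibility for the Nash conclusion and RK4 steps of order $\alpha/\beta^2$.
With Euclidean blocks, the certificate holds for every SGN choice of weights, with
RK4 steps of order $1/\beta$.

\appendix

\section{Proofs of the Core Results}\label{app:core}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
(i) Sum \eqref{eq:block} with weights $w_i$. With $a_i=|u_i|$, this gives
$\ip{u}{k}-\alpha\norm{u}^2\ge\frac12a^\top C(w,\alpha)a\ge0$.

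(ii) Take a sequence $(y_n)$ dense in $\cR$, write $t_+=\max(t,0)$, and define
\[
q_n(x)=\ip{F(y_n)}{x-y_n}+\alpha\norm{x-y_n}^2,\qquad
\Psi(x)=\sum_n\varepsilon_n\,q_n(x)_+^2.
\]
With $\varepsilon_n=2^{-n}(1+\norm{y_n}+\norm{F(y_n)})^{-4}$, all series in this
proof and their gradients converge uniformly on bounded sets. So $\Psi$ is $C^1$.
Its first term tends to infinity with $\norm{x}$, so $\Psi$ has a minimizer $x^*$
on $\cR$.

Suppose $\Psi(x^*)>0$. Put $\lambda_n=\varepsilon_nq_n(x^*)_+$ and
$\bar y=\sum_n\lambda_ny_n/\sum_n\lambda_n\in\cR$. The convex quadratic
$Q=\sum_n\lambda_nq_n$ has $\nabla Q(x^*)=\frac12\nabla\Psi(x^*)$, so $x^*$ also
minimizes $Q$ on $\cR$. By \eqref{eq:mono},
$q_n(\bar y)\le\ip{F(\bar y)}{\bar y-y_n}$. Hence
\[
\Psi(x^*)=Q(x^*)\le Q(\bar y)\le\sum_n\lambda_n\ip{F(\bar y)}{\bar y-y_n}=0,
\]
a contradiction. Thus every $q_n(x^*)\le0$, and by continuity
$\ip{F(y)}{y-x^*}\ge0$ for all $y\in\cR$. Given $x\in\cR$, take $y=x^*+t(x-x^*)$,
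divide by $t$, and let $t\downarrow0$. This gives $\ip{F(x^*)}{x-x^*}\ge0$.

If $x$ and $y$ are both solutions, adding their inequalities gives
$\ip{x-y}{F(x)-F(y)}\le0$, so $x=y$ by \eqref{eq:mono}. On $\cR=\X$ the
variational inequality splits into $\ip{F_i(x^*)}{x_i-x_i^*}_{P_i}\ge0$ for each
$i$, which under compatibility is the first-order Nash condition. If $x^*$ is
interior, testing with $x=x^*-tF(x^*)$ for small $t>0$ gives $F(x^*)=0$.

(iii) By \eqref{eq:mono}, $e^{2\alpha t}\norm{x(t)-y(t)}^2$ has nonpositive
derivative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rk}]
Let $\bar k=\sum_sb_sk^{(s)}$, so that $\Phi_h(x)-\Phi_h(y)=u-h\bar k$. For
$s=2,3,4$ we have $u=u^{(s)}+\theta_shk^{(s-1)}$ and $b_s\theta_s=\frac16$.
Therefore
\[
\norm{u-h\bar k}^2=\norm{u}^2-2h\sum_{s=1}^4b_s\ip{u^{(s)}}{k^{(s)}}
+h^2\Big(\norm{\bar k}^2-\frac13\sum_{s=1}^3\ip{k^{(s)}}{k^{(s+1)}}\Big).
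\]
Now $\bar k$ is the mean of the three midpoints $\frac12(k^{(s)}+k^{(s+1)})$.
Using convexity of $\norm{\cdot}^2$ twice, we bound the last parenthesis by
\[
\frac13\sum_{s=1}^3\Big\lVert\frac{k^{(s)}-k^{(s+1)}}2\Big\rVert^2
\le\frac16\sum_{s=1}^3\big(\norm{k^{(s)}-z}^2+\norm{k^{(s+1)}-z}^2\big)
=\sum_{s=1}^4b_s\norm{k^{(s)}-z}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
By \eqref{eq:mono} and \eqref{eq:lip}, the differences $u,k$ of any pair of points
of $\cR$ satisfy
\[
h^2\norm{k}^2-2h\ip{u}{k}\le-\kappa\norm{u}^2.
\]
This is the Euler bound before projection. Applying it to each stage in
Lemma~\ref{lem:rk}, with $z=0$, and using $u^{(1)}=u$, we get
\[
\norm{\Phi_h(x)-\Phi_h(y)}^2\le\norm{u}^2-\kappa\sum_sb_s\norm{u^{(s)}}^2
\le(1-\kappa/6)\norm{u}^2.
\]
For $h\le\alpha/\beta^2$ we have $\kappa\ge\alpha h$, which gives the exponential
form. Finally, $\Pi$ does not increase distances. Indeed, adding the optimality
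condition $\ip{x-\Pi x}{\Pi y-\Pi x}\le0$ to the one with $x,y$ exchanged gives
$\norm{\Pi x-\Pi y}^2\le\ip{x-y}{\Pi x-\Pi y}$.
\end{proof}

\section{Absolute RK4 Constants for Euclidean Blocks}\label{app:uniform}

Throughout this appendix the hypotheses of Theorem~\ref{thm:uniform} are in force.

\subsection{Normalization}

Divide $F,\mu,L,\alpha$ by $\beta$ and multiply $h$ by $\beta$. We may then assume
$\beta=1$ and $h\le1/150$.

We may also assume that $C=C(w,0)\succ0$ has positive row sums. To see this, let
$p=C^{-1}\mathbf 1$, the unique minimizer of $\frac12p^\top Cp-\sum_ip_i$. The
off-diagonal entries of $C$ are nonpositive, so replacing each $p_i$ by $|p_i|$
does not increase this function. Hence $p\ge0$, and $(Cp)_i=1$ forces $p_i>0$. Now
replace
\[
P_i\ \text{by}\ p_i^{-2}I,\qquad w_i\ \text{by}\ w_ip_i^2,\qquad
L_{ij}\ \text{by}\ L_{ij}p_j/p_i.
\]
This preserves $M$ and \eqref{eq:block}, and it turns $C$ into
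$\diag(p)\,C\diag(p)$, whose row sums are the $p_i$.

With these data set
\[
\ell_{ij}=w_iL_{ij},\qquad
\nu_i=\frac1{2w_i}\sum_j(\ell_{ij}+\ell_{ji}),\qquad
g_i=\nu_i-\sum_jL_{ij}=\frac1{2w_i}\sum_j(\ell_{ji}-\ell_{ij}).
\]
Then $|g_i|\le\nu_i\le\mu_i\le1$. The middle inequality is the row-sum condition.
The last follows from \eqref{eq:block} and \eqref{eq:lip} by varying only $x_i$
near an interior point.

For $a\in\R^N$ define a norm and a seminorm by
\[
\norm{a}^2=\sum_iw_ia_i^2,\qquad [a]^2=\frac12\sum_{i,j}\ell_{ij}(a_i-a_j)^2.
\]
They satisfy
\begin{equation}\label{eq:edge}
[a]^2\le\frac12\sum_{i,j}\ell_{ij}(|a_i|+|a_j|)^2
\le2\sum_iw_i\nu_ia_i^2\le2\norm{a}^2.
\end{equation}
For $u\in\R^d$ let $|u|=(|u_i|)_i\in\R^N$, which has the same norm as $u$.
Multiplication by $g$ is blockwise: $(gu)_i=g_iu_i$ and $(ga)_i=g_ia_i$.

\subsection{Two estimates}

\begin{lemma}[What the monotonicity gap controls]\label{lem:gap}
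For $x,y\in\cR$, $u=x-y$, and $k=F(x)-F(y)$,
\[
[\,|u|\,]^2\le\ip{u}{k},\qquad\norm{k-gu}^2\le4\ip{u}{k}.
\]
\end{lemma}

\begin{proof}
The first inequality is the weighted sum of \eqref{eq:block}, with $\mu_i$ lowered
to $\nu_i$.

For the second, continuity lets us take $x,y$ interior. Convolving the costs with
a nonnegative mollifier preserves \eqref{eq:block} and \eqref{eq:lip} near the
segment from $y$ to $x$, so we may take them smooth. Then $k=Ju$, where $J$ is the
average of $DF$ over the segment. Differentiating and averaging \eqref{eq:block}
shows that it holds for every pair $(v,Jv)$ in place of $(u,k)$.

The block $J_{ii}$ is an average of Hessians, so it is symmetric. It is
self-adjoint for $P_i$ because $P_i$ is a multiple of $I$. Taking $v$ supported on
block $i$ and using \eqref{eq:lip} gives $\mu_iI\preceq J_{ii}\preceq I$. Taking
$v$ supported on blocks $i\ne j$, with $v_i=-tJ_{ij}v_j$ and $t\downarrow0$, gives
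$|J_{ij}v_j|\le L_{ij}|v_j|$.

Put $B_i=J_{ii}-\nu_iI$, so that $0\preceq B_i\preceq(1-\nu_i)I$, and put
$z_{ij}=u_i+J_{ij}u_j/L_{ij}$. Terms with $L_{ij}=0$ are omitted. Then
\[
k_i-g_iu_i=B_iu_i+\sum_jL_{ij}z_{ij}.
\]
Let $E_i=\ip{u_i}{B_iu_i}_{P_i}+\frac12\sum_jL_{ij}|z_{ij}|^2$. We have
$|B_iu_i|^2\le(1-\nu_i)\ip{u_i}{B_iu_i}_{P_i}$ and $\sum_jL_{ij}\le2\nu_i$, so
Cauchy--Schwarz gives
\[
|k_i-g_iu_i|^2\le\Big(1-\nu_i+2\sum_jL_{ij}\Big)E_i\le4E_i.
\]
Finally, summing
$\frac12\ell_{ij}|z_{ij}|^2\le\frac12\ell_{ij}(|u_i|^2+|u_j|^2)
+w_i\ip{u_i}{J_{ij}u_j}_{P_i}$ over $i\ne j$ gives $\sum_iw_iE_i\le\ip{u}{k}$.
\end{proof}

\begin{lemma}[Summation by parts]\label{lem:parts}
If $a\in\R^N$ has nonnegative entries, then
$\norm{g^2a}\le\sqrt2\,\big(2[ga]+[a]\big)$.
\end{lemma}

\begin{proof}
Let $t_i=g_i^2a_i$ and $\phi_i=g_i^3a_i^2$. By the definition of $g$,
\[
\norm{t}^2=\sum_iw_ig_i\phi_i=\frac12\sum_{i,j}\ell_{ij}(\phi_j-\phi_i).
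\]
Expanding the right side below verifies the identity
\[
\phi_j-\phi_i=(t_i+t_j+g_ig_ja_i)(g_ja_j-g_ia_i)-g_jt_i(a_j-a_i).
\]
If $|g_j|\le|g_i|$, then $|g_ig_ja_i|\le t_i$, and so
\[
|\phi_j-\phi_i|\le(t_i+t_j)\big(2|g_ja_j-g_ia_i|+|a_j-a_i|\big).
\]
This bound is symmetric in $i$ and $j$, so it holds for all pairs. Cauchy--Schwarz
and \eqref{eq:edge} now give $\norm{t}^2\le\sqrt2\,\norm{t}\,(2[ga]+[a])$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

Put
\[
\sigma_s=\ip{u^{(s)}}{k^{(s)}}^{1/2},\qquad
\delta^2=\sum_sb_s\sigma_s^2,\qquad e^{(s)}=k^{(s)}-gu^{(s)}.
\]
Lemma~\ref{lem:gap} gives $[\,|u^{(s)}|\,]\le\sigma_s$ and
$\norm{e^{(s)}}\le2\sigma_s$. Cauchy--Schwarz gives
$\sigma_1+\sigma_2\le3\delta$.

Let $a=|u|$. Since $u^{(2)}=(1-\frac h2g)u-\frac h2e^{(1)}$ and
$1-\frac h2g_i>0$, the vector $|u^{(2)}|$ differs from $a-\frac h2ga$ by at most
$h\sigma_1$ in norm. By \eqref{eq:edge},
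\[
\tfrac h2[ga]\le\sigma_1+\sigma_2+\sqrt2\,h\sigma_1.
\]
Lemma~\ref{lem:parts} and $h\le1/150$ then yield
\[
h\norm{g^2u}=h\norm{g^2a}
\le4\sqrt2\,(\sigma_1+\sigma_2)+(8+\sqrt2)h\sigma_1\le10\sqrt3\,\delta.
\]

Next let $v^{(s)}=k^{(s)}-gu$, with $v^{(0)}=0$, and let
$V^2=\sum_sb_s\norm{v^{(s)}}^2$. The stage equations give
\[
v^{(s)}=e^{(s)}-\theta_sh\,g^2u-\theta_sh\,gv^{(s-1)}.
\]
We have $\sum_sb_s\theta_s^2=\frac13$, and $b_s\theta_s^2\le b_{s-1}$ for $s\ge2$.
Minkowski's inequality therefore gives $V\le2\delta+10\delta+hV$, and hence
$V^2\le146\,\delta^2$. By Lemma~\ref{lem:rk} with $z=gu$,
\[
\norm{\Phi_h(x)-\Phi_h(y)}^2\le\norm{u}^2-2h\delta^2+146h^2\delta^2
\le\norm{u}^2-\tfrac{154}{150}\,h\delta^2.
\]

Finally, $\norm{u^{(s)}-u}\le h\norm{u^{(s-1)}}$ gives
$\norm{u^{(s)}-u}\le\norm{u}/149$ by induction. So \eqref{eq:mono} implies
$\delta^2\ge\alpha(\frac{148}{149})^2\norm{u}^2$. Since
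$\frac{154}{150}(\frac{148}{149})^2>1$, we conclude that
\[
\norm{\Phi_h(x)-\Phi_h(y)}^2\le(1-\alpha h)\norm{u}^2\le e^{-\alpha h}\norm{u}^2.
\]
The bound for $\Pi\circ\Phi_h$ follows because $\Pi$ does not increase
distances.\qed

\end{document}
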